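# Hub Localization for Bayesian Networks and its Applications to Testing from Few Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing whether an unknown tree-structured Bayesian network $P$ on $n$ variables equals a given one, $Q$, or is $\epsilon$-far from it in total variation takes $\tilde\Theta(n/\epsilon^2)$ samples. These samples contain about $n^2/\epsilon^2$ entries. We ask how many entries a tester has to read, and show that the answer is $\tilde\Theta(n^{5/3}/\epsilon^2)$. Our tester runs in polynomial time, works over any fixed alphabet, and assumes nothing about the conditional probabilities. The lower bound holds for fully adaptive testers, even when $Q$ is uniform.

The answer becomes $\tilde\Theta(n/\epsilon^2)$ for a known DAG of bounded in-degree, $\tilde\Theta(n^{3/2}/\epsilon^2)$ for a Markov chain in unknown order, and $\tilde\Theta(n^2/\epsilon^2)$ for an unknown DAG of in-degree two. The tester for trees rests on a localization inequality that treats the high-degree nodes of $P$ separately. The lower bounds rest on a general reduction from adaptive probing to a non-adaptive second moment computation.

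## 1 Introduction

Checking a model against data requires measurements, and in high dimensions a single sample consists of many of them. If the samples are patients and the coordinates are laboratory assays, one pays per assay. Sample complexity overlooks this cost. In this paper we determine it for the basic classes of Bayesian networks.

A Bayes-net on a DAG with node set $V=[n]$ is a distribution over $\Sigma^V$ of the form $P(x)=\prod_v P(x_v\mid x_{\Pi_v})$, where $\Pi_v$ is the set of parents of $v$. It is *tree-structured* if the DAG is a rooted tree. In *goodness-of-fit testing* we are given $Q$, and must distinguish
$$P=Q\qquad\text{from}\qquad \delta(P,Q)\ge\epsilon$$
with error probability at most $1/3$, where $\delta$ is total variation distance. Picture independent samples from $P$ as the rows of an infinite matrix. A *probe* reveals one entry. The tester may choose each probe in light of all earlier answers, and may return to old rows.

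Daskalakis and Pan [DP17] proved that the square Hellinger distance between two Bayes-nets on a common DAG is subadditive over nodes and their parents. They also proved that the distance between two nets on different trees localizes onto six variables. As a result, $\tilde O(n/\epsilon^2)$ samples suffice for unknown trees, which is optimal [DDK18, CDKS17]. Related work treats non-degenerate networks, independence testing, and distinct DAGs [CDKS17, BCY22, CPSY26], always counting whole samples.

Localization invites a further question. *If the discrepancy shows on six variables, how much of the data must be read to find it?* For unknown trees, the results above place the answer between $n/\epsilon^2$ and $\tilde O(n^2/\epsilon^2)$, and we know of no better bound on either side.

Charging for entries is an established idea. Castro, Lugosi and Savalle [CLS14] do so for the detection of a correlated block of Gaussian coordinates. The huge object model of Goldreich and Ron [GR22] has the same access as ours, but uses earth mover's distance under relative Hamming cost, in which our hard instances are only $O(\epsilon/\sqrt n)$-far. Burova et al. [BCLZ26] test structural properties of trees from queries to exact covariances.

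**Results and Techniques.** For intuition, fix $\epsilon$, let $Q$ be uniform on $\{\pm1\}^n$, and let $P$ have $\Theta(n)$ edges of correlation $\pm1/\sqrt n$. An edge becomes visible when both its endpoints are read in about $n$ samples. If the edges are known, this costs about $n$ probes. If they form a hidden matching, then $\sqrt n$ random nodes contain an edge, and the cost is $n^{3/2}$.

Now let the edges form $s$ stars with hidden centers. It takes $n/s$ random nodes to catch a center, so the same method costs $n^2/s$. For a single star it saves nothing.

A center has many edges, however, and their evidence can be pooled. Read $k=n/s$ random nodes in $N$ samples, and add up the squared empirical correlations of each node with the others. For a center this sum is raised by $k/(sn)$, against fluctuations of $\sqrt k/N$. So $kN\approx n^{3/2}\sqrt s$ probes should suffice. The two costs meet at $s=n^{1/3}$, where both equal $n^{5/3}$.

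We prove that this calculation gives the right answer for all trees.

- For a known tree-structured $Q$ and a $P$ on an unknown tree, $\tilde\Theta(n^{5/3}/\epsilon^2)$ probes are necessary and sufficient. The tester still uses only $\tilde O(n/\epsilon^2)$ samples. See Theorem 4.2.
- If the tree of $P$ has maximum degree $\Delta\ge 2$, the answer is $\tilde\Theta(\omega n/\epsilon^2)$, where $\omega=\min\{\max\{\Delta,\sqrt n\},\,n^{2/3}\}$. See Theorem 4.3.
- For a known DAG the answer is $\tilde\Theta(n/\epsilon^2)$. For an unknown DAG of in-degree two it is $\tilde\Theta(n^2/\epsilon^2)$, so reading whole samples is then essentially optimal. See Theorem 4.4.

The upper bound for trees needs a new localization inequality. The six-node sets of [DP17] depend on both trees, so the tester cannot tell which nodes to read together. Moreover, a rare value of a high-degree node can create a large *sum* of local discrepancies while adding almost nothing to the distance. Theorem 2.4 addresses both issues. Each node comes with $O(\log n)$ companions determined by $Q$ alone, and rare values of high-degree nodes may be discarded.

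For the lower bounds, comparing $Q$ with one alternative at a time cannot give more than $\tilde O(n/\epsilon^2)$, so we must use a mixture. Adaptivity destroys the symmetry on which second moment computations for mixtures rely. Lemma 3.1 shows that the non-adaptive computation nevertheless remains valid, at the price of one logarithmic factor per Fourier degree.

All our lower bounds also apply when $Q$ is accessed through samples. Our upper bounds for unknown trees use the description of $Q$, and the two-sample problem for unknown trees remains open.

**Learning vs Testing.** Trees can be learned from $\tilde O(n/\epsilon^2)$ samples [BGPV21, DP21], so counting samples does not separate testing from learning beyond logarithmic factors. Counting probes does. To learn even a product distribution with biases of order $\pm\epsilon/\sqrt n$, one must read $\Omega(n/\epsilon^2)$ entries in a constant fraction of the columns, for a total of $\Omega(n^2/\epsilon^2)$.

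**Roadmap.** Section 2 proves the localization inequality. Section 3 develops the lower bound method and the hard instances. Section 4 contains the testers and the tight bounds.

## 2 Localization Using Hubs

Throughout, $|\Sigma|$ is a constant on which $O(\cdot)$ may depend. We assume that $n$ is above, and $\epsilon$ below, a suitable constant. We write $\ell=\ln(n/\epsilon)$, and tildes hide powers of $\ell$.

The square Hellinger distance $H^2(p,q)=\frac12\sum_x(\sqrt{p_x}-\sqrt{q_x})^2$ satisfies $H^2\le\delta\le\sqrt2H$ and $2H^2\le\mathrm{KL}$. We use two further known facts.

**Lemma 2.1 (Hellinger Bounds).**

(a) [Jay09, FHQR24] *If $P$ and $Q$ generate $X_1,\dots,X_n$ by kernels $P_i$ and $Q_i$, then*
$$H^2(P,Q)\le O(1)\cdot\sum_i\mathbf E_P\,H^2\big(P_i(\cdot\mid X_{<i}),Q_i(\cdot\mid X_{<i})\big).$$

(b) [Mas07, Lemma 7.23] $\mathrm{KL}(p\|q)\le2\big(2+\ln\max_x p_x/q_x\big)H^2(p,q)$.

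For $A\subseteq S$, the triangle inequality through $Q_S$ gives
$$\mathbf E_P\,H^2(P_{S\mid X_A},Q_{S\mid X_A})=H^2(P_S,P_AQ_{S\mid A})\le4H^2(P_S,Q_S).\tag{1}$$

Below, mutual information $I$ is always computed under $P$. Conditioning a forest-structured distribution on some of its variables leaves it structured by the forest with those nodes deleted.

**Lemma 2.2 (Information Bounds).**

(a) *If $P$ is structured by a forest on $W$ and $S\subseteq W$, then $I(X_S;X_{W\setminus S})\le\sum I(X_u;X_w)$, where the sum is over the edges $uw$ leaving $S$.*

(b) *If $uw$ is an edge of that forest and $A\subseteq A'\subseteq W\setminus\{u,w\}$, then $I(X_u;X_w\mid X_{A'})\le I(X_u;X_w\mid X_A)$.*

(c) *If $X_u$ and $X_w$ are independent given $X_A$ under $Q$, and $S=A\cup\{u,w\}$, then*
$$I(X_u;X_w\mid X_A)=O(\ell)\cdot\big(H^2(P_S,Q_S)+(\epsilon/n)^4\big).$$

*Proof.* (a) For any distribution and any forest, the joint entropy is at most the sum of the node entropies minus the sum of the edge informations. Equality holds if the distribution is structured by the forest. Apply the inequality to $S$ and to $W\setminus S$, and the equality to $W$.

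(b) It suffices to add one node $b$ to $A$. By symmetry, assume that $u$ separates $b$ from $w$. Then
$$I(X_w;X_u\mid X_A)=I(X_w;X_u,X_b\mid X_A)\ge I(X_w;X_u\mid X_A,X_b).$$

(c) Let $\alpha=(\epsilon/n)^4$. Mix $Q_{u\mid A}$ and $Q_{w\mid A}$ with weight $\alpha$ of the uniform distribution, obtaining $Q'_{u\mid A}$ and $Q'_{w\mid A}$. Put $Q'=P_AQ'_{u\mid A}Q'_{w\mid A}$. The information is at most $\mathrm{KL}(P_S\|Q')$. We have $P_S/Q'\le(|\Sigma|/\alpha)^2$, and (1) gives $H(P_S,Q')\le2H(P_S,Q_S)+\sqrt{2\alpha}$. Now apply Lemma 2.1(b). ∎

From here on, $P$ and $Q$ are structured by trees $\mathcal T_P$ and $\mathcal T_Q$. We decompose $\mathcal T_Q$ by combining centroid splitting with the splitting rule of the ordering lemma in [DP17].

**Lemma 2.3 (Hierarchy).** *There is a rooted tree on $V$ of depth $O(\log n)$ with the following properties, where $C_v$ consists of $v$ and its descendants. Each $C_v$ is connected in $\mathcal T_Q$, and its set $A_v$ of outside neighbors has size at most $3$. The sets $C_u$, for the children $u$ of $v$, are the components of $C_v\setminus\{v\}$.*

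*Proof.* Start with $C=V$. Choose a node $v\in C$, set $C_v=C$, and recurse on the components of $C\setminus\{v\}$. If $C$ has at most two outside neighbors, choose a centroid. Each component then has at most $|C|/2$ nodes and at most three outside neighbors. If $C$ has three outside neighbors, choose the node where the paths between them meet. Each component then has at most two outside neighbors. So the size halves at least once in every two steps. ∎

Let $\Lambda(v)$, the set of *anchors* of $v$, consist of $v$ and its ancestors in this hierarchy. Then $A_v\subseteq\Lambda(v)$. Put $O_v=V\setminus(C_v\cup A_v)$. Let $Q_v(y\mid a)=Q(X_v=y\mid X_{A_v}=a)$, chosen to be an arbitrary distribution when the condition has probability zero. Separation in $\mathcal T_Q$ gives the following.

- **(Q1)** Under $Q$, $X_{C_v}$ and $X_{O_v}$ are independent given $X_{A_v}$.
- **(Q2)** If $b\notin C_v$ and $z$ is the lowest common anchor of $b$ and $v$, then under $Q$, $X_b$ and $(X_v,X_{A_v})$ are independent given $X_z$.

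For (Q2), note that $(C_v\cup A_v)\setminus\{z\}$ is connected in $\mathcal T_Q$, and that $z$ lies on the path from $v$ to $b$.

**Definition 2.1 (Hubs).** Root $\mathcal T_P$ at the root $r$ of the hierarchy. Fix any set of nodes containing $r$, and call its members *hubs*. Let $U$ be the set of all anchors of hubs. Let $\mathcal E$ be the set of edges of $\mathcal T_P$ whose upper endpoint is not a hub.

For $v\notin U$, let $b(v)$ be the nearest hub above $v$ in $\mathcal T_P$, and let $z(v)$ be the lowest common anchor of $v$ and $b(v)$. Define the random variable
$$g_v=H^2\big(P(X_v=\cdot\mid X_{A_v},X_{b(v)},X_{z(v)}),\;Q_v(\cdot\mid X_{A_v})\big).$$

Finally, let $D(u,w)$ be the maximum of $H^2(P_S,Q_S)$ over sets $S\subseteq\Lambda(u)\cup\Lambda(w)$ of size at most $6$, and let $D_{\max}=\max_{u,w}D(u,w)$.

**Theorem 2.4 (Hub Localization).** *For every event $G$ determined by $X_U$,*
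$$H^2(P,Q)=O\Big(P(\overline G)+\ell\,|U|^2D_{\max}+\ell^2\sum_{uw\in\mathcal E}D(u,w)+\sum_{v\notin U}\mathbf E_P[\mathbf 1_G\,g_v]+\frac{\epsilon^2}{n}\Big).$$

*Proof.* Order the nodes so that $U$ comes first and every node follows its other anchors. The predecessors of $v$ include $A_v$ and avoid $C_v$. By (Q1), $Q$ generates the variables in this order by the kernels $Q_v$. Put
$$h_v=H^2\big(P(X_v=\cdot\mid X_{<v}),\,Q_v(\cdot\mid X_{A_v})\big).$$
Let $P'$ draw $X_U$ from $P$, and then continue with the kernels of $P$ on $G$ and with those of $Q$ off $G$. Then $H^2(P,P')\le P(\overline G)$. Applying Lemma 2.1(a) to $P'$ and $Q$ gives
$$H^2(P,Q)=O\Big(P(\overline G)+\sum_{v\in U}\mathbf E_Ph_v+\sum_{v\notin U}\mathbf E_P[\mathbf 1_Gh_v]\Big).\tag{2}$$

*Nodes in $U$.* The triangle inequality, the bound $2H^2\le\mathrm{KL}$, and (1) give
$$\mathbf E_Ph_v\le I(X_v;X_{<v}\mid X_{A_v})+8D_{\max}.$$
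Close $U$ under lowest common ancestors in $\mathcal T_P$. The resulting set $U'$ has at most $2|U|$ nodes, and $P_{U'}$ is tree-structured. Condition on $X_{A_v}$ and apply Lemma 2.2(a) to $U'\cap C_v$. This bounds the information by at most $2|U|$ terms $I(X_u;X_w\mid X_{A_v})$, with $u\in C_v$ and $w\in O_v$. By (Q1) and Lemma 2.2(c), each term is $O(\ell)(D_{\max}+(\epsilon/n)^4)$.

*Nodes outside $U$.* Since $U$ is closed under taking anchors, $C_v$ is disjoint from $U$. In particular, $C_v$ contains no hub. Put $W=A_v\cup\{b(v),z(v)\}$, which consists of predecessors of $v$. As before,
$$\mathbf E_P[\mathbf 1_Gh_v]\le I(X_v;X_{<v}\mid X_W)+2\,\mathbf E_P[\mathbf 1_Gg_v].$$

Let $R$ be the component of $v$ in the forest $(V,\mathcal E)$. It is a subtree of $\mathcal T_P$ whose top node is a child of $b(v)$. Put $S=R\cap C_v$ and $S'=R\setminus(C_v\cup W)$. A node of $S$ is not a hub, so its children in $\mathcal T_P$ lie in $R$. Its parent lies in $R$ or equals $b(v)$. Hence $S'\cup W$ separates $S$ from all other nodes of $\mathcal T_P$. Also, given $X_W$, the variables $X_{R\setminus W}$ are structured by the forest induced on $R\setminus W$. Lemma 2.2(a) and (b) therefore yield
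$$I(X_v;X_{<v}\mid X_W)\le I(X_S;X_{S'}\mid X_W)\le\sum_{uw\in\mathcal E:\;u\in C_v,\;w\in O_v}I(X_u;X_w\mid X_{A_v}).$$
Since $A_v\subseteq\Lambda(u)$, each term is $O(\ell)(D(u,w)+(\epsilon/n)^4)$. An edge $uw$ appears only for the $O(\ell)$ nodes $v\in\Lambda(u)\cup\Lambda(w)$.

Substitute both cases into (2). There are $O(n^2)$ error terms of size $O(\ell(\epsilon/n)^4)$, and they total $O(\epsilon^2/n)$. ∎

## 3 Second Moments for Adaptive Probes

Let $g(x)=\sum_\Gamma\hat g(\Gamma)x^\Gamma$ be a multilinear polynomial on $\{\pm1\}^M$, where $M\ge4$ and $x^\Gamma=\prod_{i\in\Gamma}x_i$. Put $p=\log_2M$ and $\kappa=32p$. For $J\subseteq[M]$, define
$$g_J(x)=\sum_{\Gamma\subseteq J}\hat g(\Gamma)x^\Gamma,\qquad\|g\|_J^2=\sum_{\Gamma\subseteq J}\kappa^{2|\Gamma|}\hat g(\Gamma)^2.$$
If $g$ is a density relative to the uniform distribution, then $g_J$ is the likelihood ratio seen by a tester that has probed $J$.

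The next lemma is a weighted, pathwise relative of the Fourier growth bound for decision trees [SSW21]. Martingale induction on the degree appears in that context in [GTW21].

**Lemma 3.1 (Adaptivity).** *Let $x$ be uniform. Let a decision tree probe distinct coordinates $i_1,i_2,\dots$, and put $J_t=\{i_1,\dots,i_t\}$. For every $g$, the random variable*
$$Z(g)=\max_{t\ge0}\frac{|g_{J_t}(x)|}{\|g\|_{J_t}}\qquad(\text{with }0/0=0)$$
*has $L^p$ norm at most $2$.*

*Proof.* We induct on the degree. For constants, $Z\le1$. In general, let $Y=\max_iZ(\partial_ig)$. Bounding the $p$-th power of a maximum by the sum of the $p$-th powers gives $\|Y\|_{L^p}\le2M^{1/p}=4$.

Write $\nu_t=\|g\|_{J_t}$. The increments
$$\xi_t=g_{J_t}-g_{J_{t-1}}=x_{i_t}\cdot(\partial_{i_t}g)_{J_{t-1}}$$
are martingale differences. Also $\nu_t^2-\nu_{t-1}^2=\kappa^2\|\partial_{i_t}g\|^2_{J_{t-1}}$. Therefore
$$\xi_t^2\le Y^2(\nu_t^2-\nu_{t-1}^2)/\kappa^2.\tag{3}$$

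Steps with $\nu_t=0$ have $\xi_t=0$ and can be ignored. For the others, let $\bar\nu_t=2^{\lceil\log_2\nu_t\rceil}$, and call a maximal run of steps with equal $\bar\nu_t$ an *epoch*. There are at most $M$ epochs. Both $\bar\nu_t$ and the index of its epoch are determined before $x_{i_t}$ is revealed. So, for each $e$, the partial sums of $\xi_t/\bar\nu_t$ over the $e$-th epoch form a martingale. By (3), its square function is at most $Y/\kappa$.

For $p\ge2$, the $L^p$ norm of a martingale is at most $p-1$ times that of its square function [Bur88]. With Doob's inequality, the largest absolute partial sum in epoch $e$ has $L^p$ norm at most $4p/\kappa$. The maximum $Y^*$ of these quantities over $e$ thus has norm at most $8p/\kappa=1/4$.

The distinct values among $\bar\nu_1,\dots,\bar\nu_t$ sum to at most $4\nu_t$. Hence $|g_{J_t}|\le|\hat g(\emptyset)|+4\nu_tY^*$, and so $Z(g)\le1+4Y^*$. ∎

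**Definition 3.1 (Planted Networks).** Call $n'=\lfloor n/3\rfloor$ of the nodes *leaves* and the others *sources*. A *design* gives each leaf $j$ a list $\mathcal L_j$ of $s$ distinct sets of sources, each of size at most $2$. To obtain a *planted network*, each leaf independently draws a uniform $\Pi_j\in\mathcal L_j$ and a uniform sign $\sigma_j$. In this network the sources are independent uniform signs, and $X_j\in\{\pm1\}$ has conditional mean $\rho\,\sigma_jX^{\Pi_j}$.

The variables $\sigma_jX_jX^{\Pi_j}$ are $n'$ independent signs of mean $\rho$. We take $\rho=C\epsilon/\sqrt n$ for a large constant $C$. By the standard estimate for biased coins, every planted network is then $\epsilon$-far from uniform.

A tester with $T$ probes may be assumed to use only the first $T$ rows. So take $M=nT$, and put $\beta=\kappa^6\rho^2$. For a set $J$ of entries, let $N_v$ count its entries in column $v$. Let $N_{j,\Pi}$ count the rows in which $J$ contains all columns of $\{j\}\cup\Pi$.

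**Lemma 3.2 (Indistinguishability).** *Suppose that $\beta^2T\le1/400$. Suppose also that a random design satisfies, for each fixed $J$ with $|J|\le T$, with probability at least $0.9$,*
$$\max_{j,\;\Pi\in\mathcal L_j}\beta N_{j,\Pi}\le\frac12\qquad\text{and}\qquad\frac{\beta^2}{s^2}\sum_j\sum_{\Pi\in\mathcal L_j}N_{j,\Pi}^2\le\frac1{400}.\tag{4}$$
*Then no tester with $T$ probes distinguishes the resulting random planted network from the uniform distribution with advantage above $0.3$.*

*Proof.* For a fixed design, the matrix has density
$$g(x)=\mathbf E_{\Pi,\sigma}\prod_{t,j}\big(1+\rho\,\sigma_jx_{tj}x_t^{\Pi_j}\big)$$
relative to the uniform distribution. We claim that (4) implies $\|g-1\|_J\le0.1$.

A monomial with $k$ leaf entries has degree at most $3k$, and its coefficient is proportional to $\rho^k$. Let $\tilde g$ be $g$ with $\rho$ replaced by $\sqrt\beta=\kappa^3\rho$. Then $\|g\|_J^2\le\mathbf E[\tilde g(x)\tilde g(y)]$, where the uniform matrices $x,y$ agree on $J$ and are independent elsewhere. Let $(\Pi',\sigma')$ be an independent copy of $(\Pi,\sigma)$, and put $\tau_j=\sigma_j\sigma'_j$. Averaging over the leaf entries, and using $\beta\le1$, we get
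$$\|g\|_J^2\le\mathbf E\prod_{(t,j)\in J,\;j\text{ a leaf}}\big(1+\beta\tau_jx_t^{\Pi_j}y_t^{\Pi'_j}\big)\le\mathbf E\exp\Big(\beta\sum_j\tau_j\sum_{t:(t,j)\in J}x_t^{\Pi_j}y_t^{\Pi'_j}\Big).$$

The sign $x_t^{\Pi_j}y_t^{\Pi'_j}$ equals $1$ if $\Pi_j=\Pi'_j$ and $J$ contains all of $\Pi_j$ in row $t$. Otherwise it is uniform. So the inner sum equals $F_j+W_j$, where $F_j=\mathbf 1[\Pi_j=\Pi'_j]\,N_{j,\Pi_j}$ and, given $\Pi$ and $\Pi'$, $W_j$ is a sum of at most $N_j$ independent uniform signs. By (4),
$$\mathbf E\,e^{2\beta\sum_j\tau_jF_j}=\prod_j\Big(1+\frac1{s^2}\sum_{\Pi\in\mathcal L_j}\big(\cosh(2\beta N_{j,\Pi})-1\big)\Big)\le e^{0.01}.$$
For the other part, average over $\tau$ first. Then apply Jensen's inequality with weights proportional to $N_j$:
$$\mathbf E\,e^{2\beta\sum_j\tau_jW_j}\le\mathbf E\,e^{2\beta^2\sum_jW_j^2}\le\max_{j:N_j>0}\mathbf E\,e^{2\beta^2TW_j^2/N_j}\le(1-4\beta^2T)^{-1/2}.$$
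Cauchy–Schwarz now gives $\|g\|_J^2\le1.01$. Since $\hat g(\emptyset)=1$, the claim follows.

Fix the tester's coins, and let $J$ be its final set of probes. Its advantage is at most $\mathbf E\,(1-g_J(x))_+$, taken over the design and a uniform $x$. For uniform $x$, the set $J$ is independent of the design, so (4) fails with probability at most $0.1$. When (4) holds, $|g_J-1|\le0.1\,Z(g-1)$. By Lemma 3.1, the advantage is at most $0.1+0.1\cdot2$. ∎

The first two families below are the usual hard instances for sample complexity [DDK18, CDKS17]. The fourth is related to the mixtures of trees in [BCY22].

**Corollary 3.1 (Hard Families).** *Testing $P$ against the uniform distribution requires $\tilde\Omega(\omega n/\epsilon^2)$ probes under each of the following promises:*

1. *$P$ is a product distribution, with $\omega=1$;*
2. *$P$ is structured by a matching, with $\omega=\sqrt n$;*
3. *$P$ is structured by a forest of stars of maximum degree at most $\omega$, where $\sqrt n\le\omega\le n^{2/3}$;*
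4. *$P$ has in-degree at most $2$, with $\omega=n$.*

*Proof.* Let $1\le T\le c\,\omega n/(\epsilon^2\ell^{12})$ for a small constant $c$. Then $\kappa=O(\ell)$, so $\beta T=O(c\omega/\ell^6)$ and $\beta^2T=O(c)$. We use that $N_{j,\Pi}\le N_v$ for every $v\in\{j\}\cup\Pi$. Each probability bound below is Markov's inequality.

1. Take $\mathcal L_j=\{\emptyset\}$. The quantities in (4) are at most $\beta T$ and $(\beta T)^2$.

2. Take $\mathcal L_j=\{\{\pi(j)\}\}$ for a random injection $\pi$ from leaves to sources. With probability $0.9$, $\beta^2\sum_jN_jN_{\pi(j)}=O((\beta T)^2/n)$. Since $s=1$, this controls both quantities.

3. Choose $s=\lceil n/\omega\rceil$ random sources, and let every list consist of their singletons. With probability $0.9$, these columns contain $O(Ts/n)$ entries of $J$ in total. Using $N_{j,\{v\}}^2\le N_jN_v$, the quantities in (4) are $O(\beta Ts/n)=O(c)$ and $O((\beta T)^2/(sn))=O(c^2\omega^3/n^2)$. A center has at most $\omega/3$ leaves in expectation, so the degree promise holds with probability $1-o(1)$.

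4. Fix disjoint sets $V_1,V_2$ of $n'$ sources each. Choose $h\in V_1$ at random, and take $\mathcal L_j=\{\{h,v\}:v\in V_2\}$. With probability $0.9$, $N_h=O(T/n)$. The quantities in (4) are at most $\beta N_h$ and $(\beta N_h)^2$.

In each case Lemma 3.2 applies for small $c$. A correct tester would have advantage at least $1/3-o(1)>0.3$. ∎

## 4 Applications to Goodness-of-Fit Testing

We use two elementary facts. The second underlies Levin's work investment strategy [Lev87].

- **(E1)** By Chernoff bounds, $O(\ell/\gamma)$ trials determine the square root of a probability to within $\sqrt\gamma$, with failure probability $n^{-20}$. In particular, for $|S|=O(1)$, $O(\ell/\gamma)$ samples distinguish $P_S=Q_S$ from $H^2(P_S,Q_S)\ge\gamma$.
- **(E2)** If at most $n$ nonnegative numbers have sum at least $x>0$, then, for some power of two $m$, at least $m$ of them are at least $x/(m(1+\log_2n))$.

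To pool the evidence at a hub, we need a mean test that tolerates arbitrary correlations under the alternative. Such a test is given in [CCKLW21] when the null is uniform on the hypercube. We need one for a general null. Ours builds on the inner product statistic used in [DKP23].

**Lemma 4.1 (Mean Test).** *Let $\phi\in\mathbb R^k$ be a random vector with $\|\phi\|\le R$. From $O\big(\ell(\sqrt k/\nu+R/\sqrt\nu+1)\big)$ samples, we can distinguish with error probability $n^{-20}$ between*

(i) $\mathbf E\phi=0$ *and* $\mathbf E\phi\phi^{\top}\preceq\mathrm{Id}$, *and*

(ii) $\|\mathbf E\phi\|^2\ge\nu$.

*Proof.* Let $N=\lceil C(\sqrt k/\nu+R/\sqrt\nu+1)\rceil$ for a large constant $C$, and let $\theta=N^2\nu/4\ge R^2$. A *trial* draws $x_1,\dots,x_N,y_1,\dots,y_N$, and forms $S=\sum_tx_t$ and $Z=\sum_t\langle S,y_t\rangle$. It raises an alarm if $|Z|\ge\theta/2$ or some $|\langle S,y_t\rangle|\ge\theta/2$.

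Under (i), $\mathbf EZ^2=\sum_t\mathbf E\langle S,y_t\rangle^2\le N^2k$. The alarm probability is then at most $8N^2k/\theta^2\le128/C^2$. We show that under (ii) it is at least a positive constant independent of $C$. Counting alarms in $O(\ell)$ trials then proves the lemma.

For i.i.d. vectors $u_t$ and any Euclidean seminorm, centering and expanding give
$$N\,\mathbf E\|u_1\|^2\le\mathbf E\Big\|\sum_tu_t\Big\|^2,\qquad\mathbf E\Big\|\sum_tu_t\Big\|^4=O\Big(\Big(\mathbf E\Big\|\sum_tu_t\Big\|^2\Big)^2+N\,\mathbf E\|u_1\|^4\Big).\tag{5}$$
Define the quadratic form $w(y)=\mathbf E\langle S,y\rangle^2$. For fixed $y$ with $\|y\|\le R$, (5) implies
$$\mathbf E\langle S,y\rangle^4=O\big(w(y)^2+\theta^2w(y)\big).\tag{6}$$
Call $y$ *wild* if $w(y)>\theta^2$.

Suppose that wild points have probability at least $1/N$. Then some $y_t$ is wild with constant probability. By (6) and the Paley–Zygmund inequality, it raises an alarm with constant probability.

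Otherwise, with probability at least $1/16$, none of the $2N$ samples is wild. Condition on this event. The samples remain i.i.d., and their mean moves by at most $2R/N\le\sqrt\nu/2$. So $\mathbf EZ\ge\theta$, and $\sigma^2:=\mathbf EZ^2\ge\theta^2$. Redefine $w$ for the conditioned law. It grows by a factor of at most $4$, so $w\le4\theta^2$ on the support.

We have $\mathbf E[Z^2\mid S]=w(S)$. Applying (5) to the seminorm $\sqrt w$ gives
$$N\,\mathbf Ew(x_1)\le\sigma^2,\qquad\mathbf Ew(S)^2=O(\sigma^4+\theta^2\sigma^2).$$
Applying (5) conditionally on $S$, and then (6), gives
$$\mathbf EZ^4=O\big(\mathbf Ew(S)^2+N\,\mathbf E\langle S,y_1\rangle^4\big)=O(\sigma^4+\theta^2\sigma^2)=O(\sigma^4).$$
By Paley–Zygmund, $|Z|\ge\sigma/2\ge\theta/2$ with constant probability. ∎

**Theorem 4.2 (Goodness-of-Fit for Trees).** *Let $Q$ be a known tree-structured Bayes-net, and let $P$ be a Bayes-net on an unknown tree. We can distinguish $P=Q$ from $\delta(P,Q)\ge\epsilon$ with error probability at most $1/3$, in polynomial time, by making $\tilde O(n^{5/3}/\epsilon^2)$ probes into $\tilde O(n/\epsilon^2)$ samples. Every tester needs $\tilde\Omega(n^{5/3}/\epsilon^2)$ probes, even when $Q$ is uniform on $\{\pm1\}^n$.*

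*Proof.* Let $\lambda=C_0\ell^2$ for a large constant $C_0$, and put $\eta=\epsilon^2/\lambda$ and $\omega=n^{2/3}$. For the analysis, the hubs are $r$ and all nodes with more than $\omega$ children in $\mathcal T_P$. There are at most $2n^{1/3}$ of them.

We run three tests, and reject if any of them does. We will show that the tests reject with probability at least $0.9$ unless four inequalities (A)–(D) hold, and that these inequalities force $\delta(P,Q)<\epsilon$.

**Test 1: edges.** For each power of two $m\le n$, pick every node independently with probability $p_m=\min\{1,\lambda\omega/m\}$. Probe all anchors of the picked nodes in $O(\ell\lambda^3m/\eta)$ samples. For every set $S$ of at most six probed nodes, use (E1) to test $P_S=Q_S$ against $H^2(P_S,Q_S)\ge\eta/(\lambda^3m)$. The expected number of probes is $\tilde O(\omega n/\epsilon^2)$.

This test rejects with probability at least $0.9$ unless
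$$\text{(A)}\quad D_{\max}\le\frac\eta{\lambda^3\omega}\qquad\text{and}\qquad\text{(B)}\quad\sum_{uw\in\mathcal E}D(u,w)\le\eta.$$
For (A), take $m\in[\omega,2\omega)$, for which $p_m=1$. If (B) fails, (E2) gives $m$ edges with $D(u,w)\ge\eta/(\lambda m)$. It suffices to pick both endpoints of one of them. Each edge of $\mathcal E$ meets at most $2\omega$ others. So if $p_m<1$, Chebyshev's inequality bounds the probability of missing them all by
$$\frac1{p_m^2m}+\frac{2\omega}{p_mm}\le\frac3\lambda,$$
where we used $\omega^2\ge n$.

**Contexts and cells.** A *context at $b$* is a tuple $E=(b,z,x_b,x_z)$ with $z\in\Lambda(b)$. We identify it with the event $\{X_b=x_b,\,X_z=x_z\}$. A *cell* of $E$ is a triple $f=(v,a,y)$ such that $b\notin C_v$, the lowest common anchor of $v$ and $b$ is $z$, $a\in\Sigma^{A_v}$, and $y\in\Sigma$. Suppressing the dependence on $E$, put
$$\begin{aligned}\pi_f&=P(E,\,X_{A_v}=a,\,X_v=y),\\ \pi'_f&=P(E,\,X_{A_v}=a)\,Q_v(y\mid a),\\ q_f&=Q(X_{A_v}=a,\,X_v=y\mid X_z=x_z),\end{aligned}$$
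with $q_f=0$ if $Q(X_z=x_z)=0$. When $P=Q$, (Q1) and (Q2) give $\pi_f=\pi'_f=Q(E)q_f$.

A cell is *rare* if $q_f<n^{-1/3}$, and *common* otherwise. It is *relevant* if $v\notin U$ and $b=b(v)$. The tester does not know which cells are relevant. For $v\notin U$ and a context $E$ with nodes $b(v)$ and $z(v)$,
$$\mathbf E_P[\mathbf 1_E\,g_v]=\frac12\sum_{a,y}\Big(\sqrt{\pi_{(v,a,y)}}-\sqrt{\pi'_{(v,a,y)}}\Big)^2.\tag{7}$$

**Test 2: rare cells.** For each power of two $m\le n$, pick $\lceil10n/m\rceil$ random nodes $v$. For each of them, consider the $O(\ell)$ choices of $z\in\Lambda(v)\setminus\{v\}$, $x_z$, $a$ and $y$ with $q_f<n^{-1/3}$. For each choice, draw $O(\ell\lambda^2m/\eta)$ fresh samples, and do the following in each sample.

- Probe $z$, $v$ and $A_v$, and toss a coin with heads probability $Q_v(y\mid a)$.
- Probe the entire sample if $X_z=x_z$, $X_{A_v}=a$, and either $X_v=y$ or the coin shows heads.

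This reveals the frequencies of the events with probabilities $\pi_f$ and $\pi'_f$, for all $b$ and $x_b$ at once. Use (E1) to test $\pi_f=\pi'_f$ against $(\sqrt{\pi_f}-\sqrt{\pi'_f})^2\ge\eta/(\lambda^2m)$.

If $P=Q$, a sample is read in full with probability at most $2n^{-1/3}$. The expected number of probes is then $\tilde O(n^{5/3}/\epsilon^2)$. The test rejects with probability at least $0.9$ unless
$$\text{(C)}\quad\sum_E\;\sum_{f\text{ rare, relevant}}\Big(\sqrt{\pi_f}-\sqrt{\pi'_f}\Big)^2\le\eta.$$
Indeed, each node $v$ contributes $O(1)$ terms to this sum. If (C) fails, (E2) gives $m$ nodes that each have a term of size at least $\eta/(\lambda^2m)$. One of them is picked with probability at least $1-e^{-10}$.

**Test 3: hubs.** For a common cell $f=(v,a,y)$, define
$$\phi_f=\frac{\mathbf 1[X_{A_v}=a]\,\big(\mathbf 1[X_v=y]-Q_v(y\mid a)\big)}{\sqrt{q_f}}.$$
Under $Q(\cdot\mid E)$, these variables have mean zero and covariance matrix at most $\mathrm{Id}$. To see this, note that by (Q1), $\phi_f$ has mean zero given all variables outside $C_v$, and that these variables determine $E$. Of two distinct nodes, one lies outside the set $C_v$ of the other, together with all its anchors. So cells of distinct nodes are uncorrelated. Cells of one node with distinct $a$ have product zero. For fixed $(v,a)$, the covariance block is at most the diagonal matrix with entries $Q(X_{A_v}=a\mid E)\,Q_v(y\mid a)/q_f=1$.

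For each power of two $m\le2n^{1/3}$, put $\gamma=\eta/(\lambda m)$ and do the following.

- Pick $\lceil10n/m\rceil$ random *candidates*. Independently, form a set $L$ by including each node with probability $n^{-1/3}$. Skip this $m$ if $|L|>2n^{2/3}$.
- Probe all anchors of the candidates and of $L$ in $O(\ell n^{2/3}/\gamma)$ samples.
- For each context $E$ at a candidate with $Q(E)\ge\gamma/2$, let $\phi$ list the variables $\phi_f$ over the common cells of $E$ with $v\in L$. Run the mean test on the samples that fall in $E$, with $\nu=\gamma/(4n^{1/3}Q(E))$, and reject if it reports (ii). Skip $E$ if too few samples fall in it.

For each $m$, the number of probes is $\tilde O\big((n/m+n^{2/3})\cdot mn^{2/3}/\epsilon^2\big)=\tilde O(n^{5/3}/\epsilon^2)$.

In the mean test we have $k=O(n^{2/3})$, $R^2=O(n)$ and $\nu\le n^{-1/3}$. So it needs $O(\ell n^{1/3}/\nu)=O(\ell n^{2/3}Q(E)/\gamma)$ samples in $E$. If $P(E)\ge Q(E)/2$, these are available with probability $0.99$.

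We analyze Test 3 assuming (A). Call $E$ *likely* if $P(E)\ge\eta/(\lambda n^{1/3})$. For a likely $E$, (A) gives $D_{\max}\le n^{-1/3}P(E)/\lambda^2$. For any event determined by $X_b,X_z,X_v,X_{A_v}$ and an independent coin, the square roots of its probabilities under $P$ and $Q$ differ by at most $\sqrt{2D_{\max}}$. Hence $P(E)$ and $Q(E)$ are within a factor $2$ of each other. For common $f$, it also follows that $\pi_f$ and $\pi'_f$ are within a factor $4$ of $P(E)q_f$.

Put $\mu_f=\mathbf E_P[\phi_f\mid E]$. Then $P(E)\mu_f^2=(\pi_f-\pi'_f)^2/(P(E)q_f)$, and so
$$\Big(\sqrt{\pi_f}-\sqrt{\pi'_f}\Big)^2\le P(E)\mu_f^2\le16\Big(\sqrt{\pi_f}-\sqrt{\pi'_f}\Big)^2\le128\,D_{\max}.\tag{8}$$
Let $\Phi_E$ be the sum of $\mu_f^2$ over the common relevant cells of $E$. We claim that Test 3 rejects with probability at least $0.9$ unless
$$\text{(D)}\quad\sum_{E\text{ likely, at a hub}}P(E)\min\{1,\Phi_E\}\le\eta.$$

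Suppose that (D) fails. Each hub has $O(\ell)$ contexts. So by (E2), for some power of two $m\le2n^{1/3}$, there are $m$ hubs that each have a likely context with $P(E)\min\{1,\Phi_E\}\ge\gamma$. With probability at least $1-e^{-10}$, one of them is a candidate. Its context satisfies $Q(E)\ge P(E)/2\ge\gamma/2$, so it is tested.

The part of $\Phi_E$ coming from nodes in $L$ has expectation
$$n^{-1/3}\Phi_E\ge\frac{\gamma}{n^{1/3}P(E)}\ge\frac{\lambda^2D_{\max}}{2P(E)}.$$
By (8), a single node contributes only $O(D_{\max}/P(E))$. Chebyshev's inequality shows that, with probability $1-O(\lambda^{-2})$,
$$\big\|\mathbf E_P[\phi\mid E]\big\|^2\ge\frac{\gamma}{2n^{1/3}P(E)}\ge\nu.$$
The mean test then reports (ii), which proves the claim.

**Combining the tests.** We stop and reject if the number of probes exceeds $100$ times our bound on its expectation under $P=Q$. When $P=Q$, this happens with probability at most $0.01$, and all subtests are correct with probability $1-o(1)$. So we accept with probability above $2/3$. Each test uses $\tilde O(n/\epsilon^2)$ samples and polynomial time.

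It remains to show that (A)–(D) imply $\delta(P,Q)<\epsilon$. Let $G$ be the event that every context at a hub that occurs is likely and has $\Phi_E\le1$. This event is determined by $X_U$. There are $O(n^{1/3}\ell)$ contexts at hubs, so those that are not likely have total probability at most $\eta$. Together with (D), this gives $P(\overline G)\le2\eta$. By (7), (8), (C) and (D),
$$\sum_{v\notin U}\mathbf E_P[\mathbf 1_G\,g_v]\le\frac\eta2+\frac12\sum_{E\text{ likely},\ \Phi_E\le1}P(E)\Phi_E\le\eta.$$
Also $|U|=O(n^{1/3}\ell)$, so (A) gives $\ell|U|^2D_{\max}\le\eta$. Theorem 2.4 and (B) now yield
$$H^2(P,Q)=O(\ell^2\eta+\epsilon^2/n)<\epsilon^2/2,$$
and hence $\delta(P,Q)<\epsilon$.

The lower bound is part 3 of Corollary 3.1, with $\omega=n^{2/3}$. ∎

**Theorem 4.3 (Goodness-of-Fit for Trees of Bounded Degree).** *In the setting of Theorem 4.2, suppose that $\mathcal T_P$ has maximum degree at most a known $\Delta\ge2$. Let $\omega=\min\{\max\{\Delta,\sqrt n\},n^{2/3}\}$. Then $\tilde\Theta(\omega n/\epsilon^2)$ probes are necessary and sufficient. In particular, Markov chains in unknown order take $\tilde\Theta(n^{3/2}/\epsilon^2)$ probes.*

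*Proof.* By Theorem 4.2, we may assume $\Delta\le n^{2/3}$ for the upper bound. Run only Test 1, with this $\omega$. Since $\omega\ge\max\{\Delta,\sqrt n\}$, its analysis gives (A), and gives (B) with the sum extended to all edges of $\mathcal T_P$.

Apply Theorem 2.4 with $r$ as the only hub and $G$ the sure event. Then $U=\{r\}$ and $b(v)=z(v)=r\in\Lambda(v)$. By (1), $\mathbf E_Pg_v\le4D(v,w)$, where $w$ is the parent of $v$ in $\mathcal T_P$. So again $H^2(P,Q)=O(\ell^2\eta+\epsilon^2/n)<\epsilon^2/2$.

A forest of maximum degree at most $\Delta$ extends to a tree with the same bound. Tightness therefore follows from parts 2 and 3 of Corollary 3.1. ∎

**Theorem 4.4 (Goodness-of-Fit for Bayes-nets).** *Let $P$ and $Q$ be Bayes-nets on a common DAG of in-degree at most a constant $d$. If the DAG is known, $\tilde\Theta(n/\epsilon^2)$ probes are necessary and sufficient. If it is unknown and $d\ge2$, $\tilde\Theta(n^2/\epsilon^2)$ probes are necessary and sufficient.*

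*Proof.* The subadditivity theorem of [DP17] states that
$$H^2(P,Q)\le\sum_vH^2(P_{\{v\}\cup\Pi_v},Q_{\{v\}\cup\Pi_v}).$$
If $\delta(P,Q)\ge\epsilon$, then by (E2) some $m$ of these terms are $\Omega(\epsilon^2/(\ell m))$. When the DAG is known, for each power of two $m\le n$ we pick $\lceil10n/m\rceil$ random nodes. We test each of them together with its parents by (E1), using $O(\ell^2m/\epsilon^2)$ samples. The total is $\tilde O(n/\epsilon^2)$ probes.

When the DAG is unknown, the tester of [DP17] uses $\tilde O(n/\epsilon^2)$ samples, and we read them in full.

The lower bounds are parts 1 and 4 of Corollary 3.1, since product distributions are Bayes-nets on every DAG. ∎
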